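# Exact Stage-2 Estimation for Quantum Detector Tomography: Convergence, P-Completeness and Nonexistence of a Closed Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage detector tomography first fits Hermitian matrices to the data and then replaces them with a nearby physical detector. The known closed-form second stages only approximate the nearest detector in Frobenius norm. We ask whether a procedure of the same kind can find it exactly. For two outcomes it can. For three outcomes we establish two obstructions, both valid for inputs arbitrarily close to a physical detector. First, computing the nearest detector is P-complete. Second, in dimension $d\ge396$ it cannot be expressed by radicals and finitely many spectral decompositions of size less than $2^{\lfloor d/132\rfloor}$. The second result uses a reduction from semidefinite programming, which also rules out a Helstrom-type formula for three states. On the positive side, we prove that Dykstra's iteration converges to the nearest detector at a linear rate independent of $d$.

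## I. Introduction

Quantum computers, communication links and sensors all deliver their results through a measurement. An inaccurate description of the measuring device therefore affects every conclusion drawn from it. Quantum detector tomography obtains this description from the responses of the device to known states. As detectors grow in dimension, the classical processing of these responses becomes a substantial part of the task.

Early protocols used maximum likelihood [2] or convex optimization [3]. Wang *et al.* [1] introduced Two-stage Estimation (TSE). Its first stage is a linear regression, which gives Hermitian matrices $E_1,\dots,E_n$ summing to $I$. Its second stage addresses Problem 2.2 of [1], which asks for the nearest physical detector. TSE solves this problem approximately, by taking the positive parts $F_i$ of the $E_i$ and returning $F^{-1/2}F_iF^{-1/2}$ with $F=\sum_iF_i$. For states, the corresponding projection needs only one spectral decomposition [4]. Ref. [5] noted that no analytic projection is available for detectors, and improved on TSE numerically with Dykstra's iteration. That iteration was later used in projected least-squares tomography [6]. It is a dual gradient method [7], and convergence rates for such methods are known under genericity conditions [8]. Recently, Afham and Tomamichel [9] showed that the normalization above is an exact projection for the Bures distance.

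In this paper, we ask whether the Frobenius problem could also be solved exactly by a finite sequence of matrix operations. Our results are as follows.

1. For inputs at bounded distance from the detectors, Dykstra's iteration reaches accuracy $\varepsilon$ in $O(n\log(n/\varepsilon))$ rounds, with no genericity condition (Theorem 1).
2. Even so, for $n=3$ the problem is P-complete in every neighbourhood of the detector $(0,0,I)$ (Theorem 2). For $n=2$ it is in NC.
3. With unrestricted inputs, the case $n=3$ encodes every bounded semidefinite program (SDP) with a given interior point. The dimension is linear in the size of the SDP (Theorem 3).
4. For $n=3$ there is no closed form, even for nearly physical inputs and even if exponentially large spectral decompositions are allowed (Theorem 4).

We also obtain a result on minimum-error state discrimination. Explicit solutions exist for two states [10] and for three qubit states [11], but none is known for three general states [12]. Theorem 5 shows that none exists in the sense of item 4, and that this problem too is P-complete.

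Several ideas in the proofs have precedents. Bajaj [13] used Galois theory to exclude exact algorithms in geometric optimization. Nie, Ranestad and Sturmfels [14] studied the algebraic degree of SDPs with generic constraints, whereas our constraints are fixed. Theorem 3 is analogous to the universality of transportation programs [15]. Its proof uses the classical device of prescribing a matrix algebra through invariant subspaces [16].

Section II formulates the problem, and Section III analyses the iteration. Section IV proves P-completeness. Section V gives the reduction from SDPs, which Section VI uses to exclude closed forms. Section VII treats state discrimination, and Section VIII concludes.

*Notation:* $A\ge B$ refers to the semidefinite order. The norm $\|\cdot\|$ is the Frobenius norm, and $\|(A_i)_i\|^2=\sum_i\|A_i\|^2$ for tuples. We write $A_+$ for the positive part of a Hermitian matrix or real number. The map $A\mapsto A_+$ is the projection onto the semidefinite cone, so it is nonexpansive. Error terms $O(\cdot)$ for matrices refer to the norm.

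## II. Preliminaries and Problem Formulation

### A. Detectors and complexity classes

A *detector* is a tuple $P=(P_1,\dots,P_n)$ of $d\times d$ matrices with $P_i\ge0$ and $\sum_iP_i=I$. The set of detectors is denoted by $\mathcal P$.

To *compute* a quantity means to return it with error at most $2^{-b}$, given rational data in binary and $b$ in unary. NC is the class of tasks solvable in polylogarithmic time with polynomially many processors. We call a task *P-complete* if it is solvable in polynomial time and every problem in P reduces to one call of it, with pre- and post-processing in NC. Such a task is not in NC unless P = NC. Evaluating a circuit of NOR gates is P-complete, and so is evaluating a circuit of AND and OR gates [17].

### B. Problem formulation

An *input* is a tuple $E$ of Hermitian matrices with $\sum_iE_i=I$. We study Problem 2.2 of [1].

**Problem 1.** Given an input $E$, find the detector $\pi(E)$ that minimizes $\|E-P\|$ over $P\in\mathcal P$.

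Put $\delta(E)=\|E-\pi(E)\|$. In tomography, $\delta(E)$ is at most the error of the stage-1 estimate. The projection $\pi$ is nonexpansive, and it is constant on the segment from $E$ to $\pi(E)$. By uniqueness, it maps real inputs to real detectors.

The point $P_i=I/n$ is strictly feasible, so the Karush–Kuhn–Tucker conditions apply. A detector $P$ equals $\pi(E)$ if and only if some Hermitian $Y$ satisfies
$$Z_i:=P_i-E_i+Y\ge0,\qquad Z_iP_i=0\qquad(1\le i\le n).\tag{1}$$
Equivalently, $P_i=(E_i-Y)_+$. Summing the equations $Z_iP_i=0$ and using $\sum_iP_i^2\le I$, we get
$$Y=\sum_i(E_i-P_i)P_i,\qquad\|Y\|\le\delta(E).\tag{2}$$

### C. Two outcomes versus three

For $n=2$ the squared distance is $2\|E_1-P_1\|^2$. The solution clips the eigenvalues of $E_1$ to $[0,1]$:
$$\pi_1(E)=\tfrac12\left(I+|E_1|-|E_1-I|\right).$$
This can be computed in NC. Following Newman [18], let $p(x)=\prod_{j=0}^b(x+2^{-j})^b$. Then $|p(-x)|\le3^{-b}p(x)$ on $[2^{-b},1]$, and $0\le p(-x)\le p(x)$ on $[0,2^{-b}]$. Hence
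$$x\,\frac{p(x)-p(-x)}{p(x)+p(-x)}=|x|+O(2^{-b})\qquad(|x|\le1).$$
Evaluating the left side at a rescaled matrix takes an iterated product and one inversion, both of which are in NC [19].

For $n=3$ a difference appears already for a qubit. Let $u=5^{-1/3}$ and
$$E_{1,2}=\begin{pmatrix}1/6&\pm3/10\\\pm3/10&1/2\end{pmatrix},\qquad P_{1,2}=\frac12\begin{pmatrix}u^2&\pm u\\\pm u&1\end{pmatrix},$$
with $E_3$ and $P_3$ fixed by completeness. Then (1) holds with $Y=(u^2-\frac13)\,\mathrm{diag}(1,\frac32u^2)$, so $P=\pi(E)$. The number $u$ has degree 3. It cannot be produced by $2\times2$ spectral decompositions, which adjoin only square roots.

**Remark 1.** Our negative results for $n=3$ extend to every fixed $n>3$. Choose a rational $\beta\ge\delta(E)$, append $n-3$ copies of $-\beta I$, and add $(n-3)\beta I/n$ to all $n$ matrices. By (1) and (2), the new input has projection $(\pi(E),0,\dots,0)$. Its distance from $\mathcal P$ is $O(\sqrt{nd}\,\beta)$.

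## III. Projection Algorithm and Convergence Analysis

In dual form [7], Dykstra's iteration for Problem 1 is
$$Y_0=0,\qquad Y_{s+1}=Y_s+\frac1n\Big(\sum_i(E_i-Y_s)_+-I\Big).\tag{3}$$
The matrices $(E_i-Y_0)_+$ are the positive parts used by TSE.

**Theorem 1.** *For every input $E$, with $\delta=\delta(E)$,*
$$\sum_i\|(E_i-Y_s)_+-\pi_i(E)\|^2\le n\delta^2\Big(1-\frac1{n(1+3\delta)}\Big)^s .$$

*Proof.* Let $P=\pi(E)$ have multiplier $Y$. Put $\Delta=Y_s-Y$ and $D_i=P_i-(E_i-Y_s)_+$. Assume inductively that $\|\Delta\|\le\delta$, which holds for $s=0$ by (2).

Fix $i$. Let $|a\rangle$ and $|b\rangle$ run over orthonormal eigenbases of $E_i-Y$ and $E_i-Y_s$, with eigenvalues $a$ and $b$. Then
$$\langle a|\Delta|b\rangle=(a-b)\langle a|b\rangle,\qquad\langle a|D_i|b\rangle=(a_+-b_+)\langle a|b\rangle .$$
We have $a\le1$ because $P_i\le I$. We have $b\ge-3\delta$ because $\|E_i-Y_s-P_i\|\le3\delta$. Checking the possible signs of $a$ and $b$ gives
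$$(a_+-b_+)(a-b)\ge\max\Big\{(a_+-b_+)^2,\ \frac{a_+(a-b)^2}{1+3\delta}\Big\}.$$
Multiplying by $|\langle a|b\rangle|^2$ and summing, we obtain
$$\mathrm{Tr}(D_i\Delta)\ge\|D_i\|^2,\qquad\mathrm{Tr}(D_i\Delta)\ge\frac{\mathrm{Tr}(P_i\Delta^2)}{1+3\delta}.$$
The first inequality gives $\|\sum_iD_i\|^2\le n\sum_i\mathrm{Tr}(D_i\Delta)$. The second, with $\sum_iP_i=I$, then gives
$$\|Y_{s+1}-Y\|^2=\Big\|\Delta-\frac1n\sum_iD_i\Big\|^2\le\|\Delta\|^2-\frac1n\sum_i\mathrm{Tr}(D_i\Delta)\le\Big(1-\frac1{n(1+3\delta)}\Big)\|\Delta\|^2 .$$
This closes the induction. The theorem follows from $\|D_i\|\le\|\Delta\|$. ∎

**Remark 2.** For fixed $n$ and bounded $\delta$, accuracy $\varepsilon$ costs $O(\log(1/\varepsilon))$ spectral decompositions. In the accounting of [1], this is $O(d^3\log(1/\varepsilon))$ operations. The first stage costs $O(d^2M)$ with $M\ge d^2$ probe states.

## IV. Computational Complexity near a Physical Detector

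Theorem 1 shows that Problem 1 is well conditioned near $\mathcal P$. It can nevertheless carry out an arbitrary sequential computation.

**Theorem 2.** *Let $n=3$ and fix $\delta_0>0$. Computing $\pi(E)$ is P-complete. It remains so for real inputs with $\|E-(0,0,I)\|\le\delta_0$.*

*Proof.* The ellipsoid method [20] finds an almost optimal detector in polynomial time, and strong convexity makes it close to $\pi(E)$. We prove hardness in five steps. All constants in $O(\cdot)$ are absolute, except for a dependence on $\delta_0$ in the last step.

### A. A coupled pair of equations

For real symmetric $B_1,B_2$, consider
$$P_1=(B_1-\tfrac12P_2)_+,\qquad P_2=(B_2-\tfrac12P_1)_+.\tag{4}$$
The right side is a contraction with factor $1/2$. Thus (4) has a unique solution, of norm at most $2\|(B_1,B_2)\|$. A pair that satisfies (4) up to an error $\epsilon$ is within $2\epsilon$ of this solution. Multiplying $B_1,B_2$ by $\sigma>0$ multiplies the solution by $\sigma$.

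Define
$$E_1=\tfrac23(2B_1-B_2),\qquad E_2=\tfrac23(2B_2-B_1),\qquad E_3=I-E_1-E_2.\tag{5}$$
Then $\|E-(0,0,I)\|\le3\|(B_1,B_2)\|$. Suppose that $\|(B_1,B_2)\|\le1/3$, so that $P_3=I-P_1-P_2\ge0$. With $Y=E_3-P_3$, the matrices in (1) are
$$Z_1=2(\tfrac12P_2-B_1)_+,\qquad Z_2=2(\tfrac12P_1-B_2)_+,\qquad Z_3=0 .$$
Hence $\pi(E)=(P_1,P_2,P_3)$. By scaling, it suffices to encode a circuit in (4) with $B_1,B_2$ of any size.

### B. Positive part of a graded matrix

Let $t\ge2$ and $\Lambda=\bigoplus_{j=0}^J\lambda_jI$, where $\lambda_0=0$ and $\lambda_j=(-t)^j$ for $j\ge1$. The block sizes are arbitrary, and block $0$ may be absent. For a symmetric block matrix $X$, put $\Phi(X)_{00}=(X_{00})_+$. For the other blocks put
$$\Phi(X)_{jl}=\begin{cases}X_{jl},&\max(j,l)\text{ even},\\0,&\max(j,l)\text{ odd}.\end{cases}$$
We need the following uniform version of the divided-difference formula for matrix functions [21]:
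$$(\Lambda+X)_+=\Lambda_++\Phi(X)+O(1/t)\qquad(\|X\|\le1).\tag{6}$$

To prove it, let $X'$ be the block diagonal part of $X$ and put $A=\Lambda+X'$. Then $A_+=\Lambda_++\Phi(X')$. Define an antisymmetric matrix $\Omega$ by $\Omega_{jj}=0$ and $\Omega_{jl}=X_{jl}/(\lambda_l-\lambda_j)$. It satisfies $\|\Omega\|\le1/t$.

The ratio $((\lambda_l)_+-(\lambda_j)_+)/(\lambda_l-\lambda_j)$ is within $1/t$ of $1$ if $\max(j,l)$ is even, and within $1/t$ of $0$ otherwise. Therefore
$$[\Omega,A]=X-X'+O(1/t),\qquad[\Omega,A_+]=\Phi(X-X')+O(1/t).$$
For any matrix $G$, Taylor's formula gives
$$\|e^\Omega Ge^{-\Omega}-G-[\Omega,G]\|\le\|\Omega\|\,\|[\Omega,G]\|.$$
It follows that
$$e^\Omega Ae^{-\Omega}=\Lambda+X+O(1/t),\qquad e^\Omega A_+e^{-\Omega}=\Lambda_++\Phi(X)+O(1/t).$$
The second matrix is the positive part of the first, since $e^\Omega$ is orthogonal. Nonexpansiveness now yields (6).

### C. Alternating chains

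Let $0=S_0\le S_1\le\dots\le S_J=I$ be real $k\times k$ matrices, with $J$ even. Define
$$\mathcal K(Q)=\sum_{j=1}^J(-1)^jS_jQS_j .$$
Stack the matrices $(S_j-S_{j-1})^{1/2}$ into a $Jk\times k$ matrix $V$, so that $V^TV=I$. Take $\Lambda$ and $\Phi$ as above, with $J$ blocks of size $k$ and no block $0$. Then $\Phi$ is linear. Grouping pairs of blocks by their larger index gives
$$V^T\Phi(VQV^T)V=\sum_{j\text{ even}}(S_jQS_j-S_{j-1}QS_{j-1})=\mathcal K(Q).$$

Suppose that symmetric matrices $B,Q$ of norm at most $1/2$ satisfy
$$Q=\big(B+\tfrac14\mathcal K(Q)\big)_+.\tag{7}$$
Choose
$$B_1=\tfrac12\Lambda_++VBV^T-t(I-VV^T),\qquad B_2=\Lambda.\tag{8}$$
We claim that $\tilde P_1=VQV^T$ and $\tilde P_2=\Lambda_+-\frac12\Phi(\tilde P_1)$ satisfy (4) up to $O(1/t)$. For the second equation this is (6). For the first, we have
$$B_1-\tfrac12\tilde P_2=-t(I-VV^T)+VBV^T+\tfrac14\Phi(\tilde P_1).$$
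Apply (6) again, now with the range of $V$ as block $0$ and its orthogonal complement as block $1$. The positive part is $V(B+\frac14\mathcal K(Q))_+V^T+O(1/t)$, which proves the claim. Hence the solution of (4) satisfies
$$V^TP_1V=Q+O(1/t).\tag{9}$$

### D. Encoding a circuit

Consider a NOR circuit with gates $1,\dots,k$ in topological order and output gate $k$. Each gate has at most two predecessors, which are distinct. Its value is
$$u_g=\Big(1-\sum_{a\to g}u_a\Big)_+ .$$
Gates with no predecessor supply the constant $1$. Let there be $q\ge1$ wires, and put
$$J=4q\le8k,\qquad\eta=4^{-k-4},\qquad c=\sum_{j=1}^J(-1)^j\frac{j^2}{J^2}=\frac{J+1}{2J}.$$

For even $j$, set $S_j=(j/J)I$. If wire number $e$ is $a\to g$, let $j=4e-3$, $j'=4e-1$ and $N_e=|a\rangle\langle g|+|g\rangle\langle a|$. Set
$$S_j=\frac jJI+j'\theta_eN_e,\qquad S_{j'}=\frac{j'}JI-j\theta_eN_e,\qquad\theta_e=\sqrt{\frac{(4-c)\eta^{g-a}}{j^2+j'^2}}.$$
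Each perturbation has operator norm at most $2\sqrt\eta\le1/J$, so the $S_j$ form an increasing chain. The terms of $\mathcal K$ linear in $\theta_e$ cancel, leaving
$$\mathcal K(Q)=cQ-(4-c)\sum_{e:\,a\to g}\eta^{g-a}N_eQN_e .$$

By Brouwer's theorem, some $y\in[0,1]^k$ satisfies
$$y_g=(w_g)_+,\qquad w_g=1-\sum_{a\to g}y_a-\sum_{g\to h}\eta^{2(h-g)}y_h .$$
Take $Q=\mathrm{diag}(\eta^gy_g)$ and $B=(1-\frac c4)\,\mathrm{diag}(\eta^g)$. The matrix $B+\frac14\mathcal K(Q)$ is diagonal, with entries $\eta^g[\frac c4y_g+(1-\frac c4)w_g]$. Its positive part is $Q$, so (7) holds.

The last sum in $w_g$ is at most $2\eta^2$. Thus $|y_g-u_g|\le2\max_{a<g}|y_a-u_a|+2\eta^2$, and induction gives
$$|y_k-u_k|\le2^{k+1}\eta^2<1/4.\tag{10}$$

### E. Size and precision

Let $t$ be a sufficiently large constant integer multiple of $\eta^{-k}$. By (9) and (10), the number $\eta^{-k}(V^TP_1V)_{kk}$ is within $1/3$ of $u_k$. Rounding $B_1$ to a rational symmetric matrix within $1/t$ preserves (9).

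The matrices (8) have dimension $O(k^2)$ and norm $2^{O(k^3)}$. Multiply them by a rational $\sigma=2^{-O(k^3)}$ that makes their joint norm at most $\min(1,\delta_0)/3$, and form the input (5). Then $O(k^3)$ bits of $\pi(E)$ determine $u_k$.

Each $S_j-S_{j-1}$ is $I/J$ plus a multiple of a single $N_e$. Every entry of $V$ is therefore given by a bounded number of arithmetic operations and square roots. Hence the construction and the final test are in NC. ∎

## V. Reduction from Semidefinite Programming

We now allow inputs far from $\mathcal P$. Consider an SDP with rational symmetric $m\times m$ data in the normal form
$$v=\min\{\mathrm{Tr}A(x):C+A(x)\ge0\},\qquad A(x)=\sum_{j=1}^kx_jA_j,\quad C\ge I.\tag{11}$$
The feasible matrices $A(x)$ of nonpositive trace form a compact set. So the minimum is attained, and $-\mathrm{Tr}\,C\le v\le0$.

Any SDP with objective $\sum_jc_jx_j$, a given strictly feasible point and a given bound on a minimizer can be put in this form. Translate the given point to $0$ and scale the constraint so that $C\ge I$. Let $\rho\ge1$ bound the coordinates of the minimizer. Append the diagonal entries $\beta_j^\pm(\rho\pm x_j)$, where $\beta_j^\pm\ge1$ and $\beta_j^+-\beta_j^-=c_j-\mathrm{Tr}A_j$.

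Write $A_j=U_j^TW_j+W_j^TU_j$ with rational $r_j\times m$ matrices $U_j,W_j$ and $r_j\ge1$. One row for each nonzero entry of $A_j$ on or above the diagonal is enough. Stack these matrices into $r\times m$ matrices $U,W$, where $r=\sum_jr_j$. With $D(x)=\bigoplus_jx_jI_{r_j}$, we have
$$A(x)=U^TD(x)W+W^TD(x)U .$$
Let $K\ge2$ bound $m$, $r$, $\|U\|$, $\|W\|$, $\|C\|$ and the norm of a minimizer $x^*$. The symbol $\mathcal O(a)$ denotes a quantity of norm at most $K^{c_0}a$, where $c_0$ is an absolute constant.

**Theorem 3.** *Let $d=30r+3m$. There are explicit $d\times d$ matrices $H_1(t),H_2(t),H_3(t)$, whose entries are rational Laurent polynomials in $t$ of bounded degree, with the following property. For $t\ge1$ they are positive semidefinite, and the input*
$$E_i(t)=\tfrac13I-t(H_i-\bar H),\qquad\bar H=\tfrac13(H_1+H_2+H_3),$$
*satisfies*
$$\sum_i\mathrm{Tr}\big(H_i\,\pi_i(E(t))\big)=-v+\mathcal O(1/t).\tag{12}$$
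*The same estimate holds for $\mu(t)=\min_{P\in\mathcal P}\sum_i\mathrm{Tr}(H_iP_i)$.*

*Proof.* We build an auxiliary program with three constraints, compare its value with $v$, and then relate it to $\pi$.

### A. Three scaled bases

Let $h=10r+m$. Split $\mathbb R^h$ into ten blocks of size $r$, labelled $l=1,\dots,5,-1,\dots,-5$, followed by one block of size $m$, labelled $l=6$. Put
$$G_1=\bigoplus_lt^{4l-1}I,\qquad G_2=\bigoplus_lt^{-4l-1}I .$$
Let $T_1=\mathrm{diag}(1,\dots,r)$, and let $T_2$ be the direct sum of the all-ones matrices of sizes $r_1,\dots,r_k$. Let $\tilde U,\tilde W$ be $U,W$ followed by $2r$ zero rows. Using the coarser partition with sizes $(3r,2r,3r,2r,m)$, define
$$T=\begin{pmatrix}I&I&I\\I&T_1&T_2\end{pmatrix},\qquad\Gamma=\begin{pmatrix}I&-T^T&0&0&\tilde U\\0&I&0&0&0\\0&0&I&0&\tilde W\\0&0&T&I&T\tilde W\\0&0&0&0&I\end{pmatrix},$$
$$G_3=\Gamma\,(t^{-6}I\oplus t^4I\oplus t^{-2}I\oplus t^{-6}I\oplus I).$$
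Note that $\det\Gamma=1$. With $C_1=C_2=t^{-1}I_h$ and $C_3=t^{-1}I_{10r}\oplus C$, the auxiliary program over real symmetric $Y$ is
$$v_t=\inf\Big\{\sum_i\mathrm{Tr}(G_i^TYG_i):\ C_i+G_i^TYG_i\ge0,\ i=1,2,3\Big\}.\tag{13}$$
Since $Y=0$ is feasible, $v_t\le0$.

For $r\times r$ matrices $X_1,\dots,X_5$, let $Y[X]$ have $X_l$ in block $(l,-l)$, its transpose in block $(-l,l)$, and zeros elsewhere. Put
$$\Delta=(X_4\oplus X_5)T-T(X_1\oplus X_2\oplus X_3)=\begin{pmatrix}X_4-X_1&X_4-X_2&X_4-X_3\\X_5-X_1&X_5T_1-T_1X_2&X_5T_2-T_2X_3\end{pmatrix}.$$
Direct multiplication gives the following coarse blocks of $\Psi=\Gamma^TY[X]\Gamma$:
$$\Psi_{22}=0,\quad\Psi_{23}=\Delta,\quad\Psi_{25}=\Delta\tilde W,\quad\Psi_{55}=U^TX_1W+W^TX_1^TU.\tag{14}$$
In $G_3^TY[X]G_3$ these blocks carry the factors $t^8$, $t^2$, $t^4$ and $1$. Apart from their transposes, every other block carries a factor of at most $t^{-2}$.

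### B. Upper bound on $v_t$

Take $Y=Y[X]$ with all $X_l=D(x^*)$. This matrix $D(x^*)$ commutes with $T_1$ and $T_2$, so $\Delta=0$. Hence
$$G_1^TYG_1=G_2^TYG_2=t^{-2}Y,\qquad G_3^TYG_3=(0\oplus A(x^*))+\mathcal O(t^{-2}).$$
Since $C_i\ge t^{-1}I$, we get $C_i+G_i^TYG_i\ge-\epsilon C_i$ for some $0\le\epsilon=\mathcal O(1/t)$. Thus $Y/(1+\epsilon)$ is feasible, and $v_t\le v+\mathcal O(1/t)$.

### C. Lower bound on $v_t$

Let $Y$ be feasible with objective value $\omega\le0$. The matrices $C_i+G_i^TYG_i$ are positive semidefinite with total trace $\mathcal O(1)$. Hence each $G_i^TYG_i$ is $\mathcal O(1)$.

If $l+l'\ne0$, then $G_1$ or $G_2$ multiplies block $(l,l')$ of $Y$ by at least $t^2$. So $Y=Y[X]+\mathcal O(t^{-2})$ for some $X$. The $(2,3)$ block in (14) now gives $\Delta=\mathcal O(t^{-2})$.

Up to errors $\mathcal O(t^{-2})$, the matrices $X_l$ are therefore equal and commute with $T_1$ and $T_2$. Commutation with $T_1$ makes the off-diagonal entries of $X_1$ of order $\mathcal O(t^{-2})$. Commutation with $T_2$ then makes the diagonal entries in each group of size $r_j$ agree to the same order. Thus $X_1=D(x)+\mathcal O(t^{-2})$ for some $x$, and
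$$(G_3^TYG_3)_{55}=A(x)+\mathcal O(t^{-2}).$$
It follows that $A(x)=\mathcal O(1)$, and that $x/(1+\epsilon)$ is feasible for (11) with some $0\le\epsilon=\mathcal O(t^{-2})$. All remaining diagonal entries of the matrices $G_i^TYG_i$ are at least $-1/t$. Hence $v\le\omega+\mathcal O(1/t)$, and we conclude that
$$v_t=v+\mathcal O(1/t).\tag{15}$$

### D. Passage to detectors

Let $R=(G_1\ G_2\ G_3)$, an $h\times d$ matrix. Define
$$S=RR^T,\qquad L_i=G_i^{-T}C_iG_i^{-1},\qquad H_i=R^TL_iR .$$
Program (13) minimizes $\mathrm{Tr}(SY)$ subject to $L_i+Y\ge0$. For any feasible $Y$ and any detector $P$,
$$\mathrm{Tr}(SY)+\sum_i\mathrm{Tr}(H_iP_i)=\sum_i\mathrm{Tr}\big((L_i+Y)RP_iR^T\big)\ge0 .$$
Therefore $-\mu(t)\le v_t$.

Now let $P=\pi(E(t))$, and let $Y'$ be its multiplier in (1). The real matrix $\tilde Y=(Y'+\frac23I)/t-\bar H$ satisfies
$$H_i+\tilde Y=(Z_i+I-P_i)/t\ge0.$$
Multiplying by $P_i$, taking traces and summing gives $\mathrm{Tr}\,\tilde Y+\sum_i\mathrm{Tr}(H_iP_i)\le d/t$.

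The matrix $Y=S^{-1}R\tilde YR^TS^{-1}$ is feasible for (13). Its objective value is the trace of $\tilde Y$ on the row space of $R$. This is at most $\mathrm{Tr}\,\tilde Y$, because on $\ker R$ the form $\tilde Y$ agrees with $H_1+\tilde Y\ge0$. Altogether,
$$v_t-d/t\le-\sum_i\mathrm{Tr}(H_iP_i)\le-\mu(t)\le v_t .$$
Combining this with (15) proves the theorem. ∎

## VI. Nonexistence of a Closed Form

For $\nu\ge5$, let $\mathbb K_\nu$ be the smallest subfield of $\mathbb C$ closed under radicals of every order and under taking roots of polynomials of degree less than $\nu$.

Consider a procedure that starts from rational numbers and performs finitely many arithmetic operations, comparisons, radicals, and spectral or singular value decompositions of size less than $\nu$. Eigenvectors are obtained by elimination and orthonormalization. Every output lies in $\mathbb K_\nu$, however many steps are used. The second stage of TSE is such a procedure when $\nu>d$.

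**Theorem 4.** *Let $n=3$, $d\ge396$ and $\nu=2^{\lfloor d/132\rfloor}$. For every $\delta_0>0$ there is a rational input $E$ with $\delta(E)<\delta_0$ such that some entry of $\pi(E)$ is not in $\mathbb K_\nu$.*

*Proof.* Replacing $E_i$ by $E_i\oplus\frac13I$ replaces $\pi_i(E)$ by $\pi_i(E)\oplus\frac13I$. We may therefore assume $d=132\ell$ and $\nu=2^\ell$, with $\ell\ge3$.

### A. A Galois obstruction

Call a finite group *large* if the alternating group $\mathfrak A_\nu$ is a quotient of one of its subgroups. Since $\mathfrak A_\nu$ is simple, the groups that are not large are closed under subgroups, quotients and extensions. They include the solvable groups and the symmetric group $\mathfrak S_{\nu-1}$.

An element of $\mathbb K_\nu$ is reached by finitely many adjunctions. At each one, adjoin all roots of all conjugates of the polynomial used. This gives a tower of Galois extensions of $\mathbb Q$ in which no relative Galois group is large. Hence the minimal polynomial of an element of $\mathbb K_\nu$ does not have a large Galois group.

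### B. A small SDP with a large Galois group

Maximize $y_1$ subject to
$$\begin{pmatrix}1&y_j\\y_j&y_{j+1}\end{pmatrix}\ge0\quad(1\le j\le\ell),\qquad y_{\ell+1}:=1+y_1 .$$
The constraints imply $y_1^\nu\le1+y_1$. The maximum is the positive root $\zeta$ of $y^\nu-y-1$, attained at $y_j=\zeta^{2^{j-1}}\in(1,2)$. Osada [22] proved that this polynomial has Galois group $\mathfrak S_\nu$ over $\mathbb Q$.

The point $y_j=1/2$ is strictly feasible. The normal form (11) with $\rho=2$ has $m=r=4\ell$ and $v=\frac12-\zeta$. Let $H_i(t)$ and $E(t)$ be given by Theorem 3 for this SDP. Their dimension is $132\ell$.

### C. Passing from a limit to a Galois group

We use quantifier elimination over the reals [23]. A real function defined by a first-order formula with coefficients in a field $\mathbb F\subset\mathbb R$ has a graph described by finitely many polynomial sign conditions over $\mathbb F$. We call such a function *semialgebraic over* $\mathbb F$. It satisfies a nonzero polynomial identity over $\mathbb F$, and its value at any point $e$ is algebraic over $\mathbb F(e)$.

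Let $\mathbb F\subset\mathbb R$ be $\mathbb Q$ or a purely transcendental extension of $\mathbb Q$. Let $f(t)$ be semialgebraic over $\mathbb F$, with $f(t)\to v$ as $t\to\infty$. Some irreducible $F\in\mathbb F[t,y]$ satisfies $F(t,f(t))=0$ for all sufficiently large $t$. We claim that
$$\text{the Galois group of }F\text{ over }\mathbb F(t)\text{ is large.}\tag{16}$$

Let $t^aF_a(y)$ be the leading term of $F$ in $t$. Letting $t\to\infty$ gives $F_a(v)=0$. Let $L$ be the splitting field of $F$ over $\mathbb F(t)$. Choose a valuation ring $\mathfrak o$ of $L$ above $t=\infty$, with residue field $\bar L$.

The polynomial $t^{-a}F$ is primitive in $\mathfrak o[y]$. By Gauss's lemma it is a product of linear polynomials in $\mathfrak o[y]$, so its reduction $F_a$ splits over $\bar L$. Thus $\bar L$ contains a splitting field of the minimal polynomial of $v$, whose group over $\mathbb F$ is still $\mathfrak S_\nu$. Finally, $\bar L/\mathbb F$ is Galois, and its group is a quotient of the decomposition subgroup of $\mathrm{Gal}(L/\mathbb F(t))$ [24, Ch. I, §7]. This proves (16).

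### D. A generic input with a large group

Identify the real inputs with $\mathbb R^q$ through the independent entries of $E_1$ and $E_2$. The entries of $\pi$ are semialgebraic over $\mathbb Q$. Call $e\in\mathbb R^q$ *generic* if its coordinates are algebraically independent. For generic $e$, let $L_e$ be the Galois closure of $\mathbb Q(e,\pi(e))$ over $\mathbb Q(e)$, and let $\mathcal G(e)$ be its Galois group.

Fix a generic $\xi$ and put $\mathbb F=\mathbb Q(\xi)$. Choose an integer $b$ such that $t^{-b}H_i(t)\to0$ for each $i$, and define
$$e(t)=E(t)+t^{-b}\xi,\qquad f(t)=-\sum_i\mathrm{Tr}\big(H_i(t)\,\pi_i(e(t))\big).$$
By (12) and nonexpansiveness, $f(t)\to v$. So (16) applies to the polynomial $F$ of $f$.

Choose a sufficiently large $t_0$ transcendental over $\mathbb F$, and let $e=e(t_0)$. The field $\mathbb Q(e,t_0)=\mathbb F(t_0)$ has transcendence degree $q+1$, so $e$ is generic. The extension $L_e(t_0)/\mathbb F(t_0)$ is Galois, and its group embeds in $\mathcal G(e)$. It contains the root $f(t_0)$ of the irreducible polynomial $F(t_0,\cdot)$, and hence all of its roots. Therefore $\mathcal G(e)$ is large.

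### E. Moving towards the detectors

For generic $e$, put $e'=(e+\pi(e))/2$. Then $\pi(e')=\pi(e)$ and $\delta(e')=\delta(e)/2$. The field $\mathbb Q(e',\pi(e'))=\mathbb Q(e,\pi(e))$ has transcendence degree $q$ and is algebraic over $\mathbb Q(e')$. Hence $e'$ is generic too.

Let $\mathfrak p(e)$ be the ideal of rational polynomials vanishing at $(e,\pi(e))$. It determines $\mathcal G(e)$. Only finitely many such ideals occur for generic $e$. Indeed, once $\mathbb Q(e)$ is identified with the rational function field, each entry of $\pi(e)$ is a root of a fixed nonzero polynomial over that field.

The ideal $\mathfrak p(e')$ arises from $\mathfrak p(e)$ by a fixed invertible linear substitution. This substitution maps the finite set of ideals injectively into itself, so it permutes that set. Iterating $e\mapsto e'$ therefore returns to the original ideal infinitely often. Starting from the input of Step D, we obtain a generic $e$ with $\delta(e)<\delta_0$ and $\mathcal G(e)$ large.

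### F. Specializing to a rational input

Choose a rational linear form $\phi$ such that $\phi(\pi(e))$ generates $\mathbb Q(e,\pi(e))$ over $\mathbb Q(e)$. Clearing denominators in its minimal polynomial gives an irreducible $F\in\mathbb Q[a_1,\dots,a_q,y]$ with Galois group $\mathcal G(e)$.

The set of $a$ with $F(a,\phi(\pi(a)))=0$ is described by rational polynomial sign conditions, and it contains $e$. No nonzero rational polynomial vanishes at $e$, so this set contains a neighbourhood of $e$.

By Hilbert's irreducibility theorem [25, Ch. 3], the rational points $a$ at which $F(a,\cdot)$ stays irreducible with the same Galois group are dense in $\mathbb R^q$. Choose one in the above neighbourhood with $\delta(a)<\delta_0$. By Step A, $\phi(\pi(a))\notin\mathbb K_\nu$. Hence some entry of $\pi(a)$ is not in $\mathbb K_\nu$. ∎

## VII. Application to State Discrimination

For three equiprobable states, the optimal probability of correct identification is
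$$p^*=\max_{P\in\mathcal P}\frac13\sum_{i=1}^3\mathrm{Tr}(\rho_iP_i).$$

**Theorem 5.** *Computing $p^*$ is P-complete. For every $\ell\ge3$ there are three rational states of dimension $132\ell+3$ with $p^*\notin\mathbb K_{2^\ell}$.*

*Proof.* Take $H_i$ from Theorem 3 and put $\beta=\sum_i\mathrm{Tr}H_i$. The matrices
$$\rho_i=\frac1{\beta d}\Big[(\beta I-H_i)\oplus\mathrm{Tr}(H_i)\,|i\rangle\langle i|\Big]$$
are states on $\mathbb C^d\oplus\mathbb C^3$. Optimizing on the two summands separately gives
$$p^*=\frac{\beta(d+1)-\mu(t)}{3\beta d}.\tag{17}$$

For the second assertion, use the SDP of Section VI-B and apply (16) with $\mathbb F=\mathbb Q$ and $f=-\mu$. Hilbert's theorem and Section VI-A give a rational $t$ with $\mu(t)\notin\mathbb K_{2^\ell}$. The assertion follows from (17).

For the first assertion, the ellipsoid method gives a polynomial-time algorithm. For hardness, consider a circuit of AND and OR gates with nodes $1,\dots,k$ in topological order. Minimize $z_k$ subject to $z\ge0$ and the following constraints:

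- $z_g\ge1$ if $g$ is a true input;
- $z_g\ge z_a$ and $z_g\ge z_b$ if $g=a\vee b$;
- $z_g\ge z_a+z_b-1$ if $g=a\wedge b$.

The vector of truth values is feasible, and by induction every feasible vector dominates it. So the minimum is the output of the circuit. The point $z_g=4^g$ has slack at least $1$ in every constraint. The normal form (11) therefore has $K=2^{O(k)}$.

For a suitable $t=2^{O(k)}$, Theorem 3 and (17) recover the output from $O(k)$ bits of $p^*$. The states are built with a bounded number of matrix products and inversions, so the reduction is in NC. ∎

## VIII. Conclusion

We have shown that the exact second stage of detector tomography changes in nature between two and three outcomes. With two outcomes it is one spectral decomposition. With three or more it is P-complete and has no closed form in the sense of Section VI, however close the input is to a physical detector. A closed-form second stage such as that of [1] must therefore be approximate. These obstructions concern worst-case inputs and exact or high-precision answers. For a fixed number of outcomes and a bounded stage-1 error, Theorem 1 reaches any prescribed accuracy in a number of rounds independent of the dimension.
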